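# Finite Groups Anti-Align Composite Rewards: Tight Bounds on Convergence, Alignment, and Reward Decomposition in GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) is often run on a sum of $K$ verifiable reward components. Adams et al. (2026) recommend a group size $G$ proportional to $K$, report that training aligns the components, and argue that joint and per-component normalization nearly agree when the components are independent. We determine how far these conclusions can be taken. We analyze the expected mirror-ascent flow of GRPO, with the exact finite-group advantage and no reference penalty, started from $K$ independent binary components. Our bounds are two-sided and hold for large $K$ and every $G\ge2$. First, raising the pass rate by a constant takes time $\Theta(\sqrt K+K/\sqrt G)$ (**Theorem 1**). Second, training makes the components conflict: their alignment falls from $0$ to $-\Theta(K/G)$, with exact constants for $1\ll G\ll K$ and $G\gg K$ (**Theorem 2**). Third, at equal mean reward, per-component normalization passes all $K$ checks more often than joint normalization by a factor $\exp(\Theta(K^2/(K+G)))$ (**Theorem 3**). Groups of order $K$ are therefore needed for full speed, and groups of order $K^2$ are needed before the two normalizations have comparable all-pass rates.

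## 1 Introduction

Agents trained with verifiable rewards are scored by many checks, such as output format, execution of each tool call, unit tests and rubric items. GRPO (Shao et al., 2024) adds the scores and standardizes the sum within a group of $G$ responses. Its decomposed variant standardizes each component before adding.

Adams et al. (2026) study how the number of components $K$ interacts with $G$. They introduce the *reward component alignment* $\alpha$, a normalized sum of pairwise covariances, and give upper bounds in which both the gradient variance and the cost of decomposition decay as $1/G$. The variance scaling is an assumption, and there are no lower bounds. This leaves three questions. **(Q1)** Is their rule $G\propto K$ necessary, or could variance reduction remove it? **(Q2)** They report that $\alpha$ rises during training when $K=2$. Does GRPO align initially independent components in general? **(Q3)** Independence makes the covariance term of their decomposition bound vanish. How large must $G$ be in that case for the joint and decomposed policies to behave alike?

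We answer all three on one instance. A response's own reward enters the standard deviation by which it is divided, so its advantage saturates at $\sqrt{G-1}$. As the mean reward climbs, the policy moves into a region where past advantages were concave in the reward, and this concavity accumulates. Our contributions are:

- A **tight convergence time** $\Theta(\sqrt K+K/\sqrt G)$, together with upper and lower bounds for every base policy and bounded reward (Theorem 1).
- An **anti-alignment law** $\alpha=-\Theta(K/G)$. For $1\ll G\ll K$, the variance of the total reward is asymptotic to an explicit multiple of $G$, independent of $K$ (Theorem 2).
- A **tight decomposition gap** for the probability of passing every check. For $G\ll K$, joint GRPO has the worst exponent of any monotone reweighting of the base policy (Theorem 3).

## 2 Related Work

**Theory of GRPO.** Mroueh (2025) studies the mirror form of GRPO that we use and solves it for one binary reward. Rad et al. (2026) discuss its small-step replicator limit. Davis and Recht (2025) identify the finite-group objective for binary rewards, where every advantage is affine in the reward. Vojnovic and Yun (2025) formulate the expected finite-group advantage and study stationary policies, with explicit results for $G=2$ and $G=\infty$. Zhang et al. (2026) bound the iteration count of a tabular update whose advantage is linear in the reward. Zhou et al. (2026) derive a group-size law from the error of the gradient estimator. To our knowledge, no earlier work follows the nonlinear finite-group dynamics of a many-valued reward uniformly in $G$.

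**Multi-Reward Normalization.** MO-GRPO (Ichihara et al., 2025) and GDPO (Liu et al., 2026) normalize components separately. Liu et al. show that joint normalization maps distinct reward combinations to equal advantages. Hu et al. (2026) examine how given reward covariances scale the advantage, and Li et al. (2026) study drift caused by reward aggregation. We compute the covariances that the normalization itself creates.

**Selection on Additive Traits.** The qualitative mechanism is classical in genetics. Directional selection with diminishing returns creates negative associations between loci (Felsenstein, 1965) and reduces the variance of their sum (Bulmer, 1971). The logistic solution for $G=2$ is familiar from tournament selection (Goldberg and Deb, 1991), and the bound $\sqrt{G-1}$ is Samuelson's inequality (1968). Our contribution is the sharp dependence on $K$ and $G$ for GRPO, whose selection rule changes with the policy and is not globally concave.

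## 3 Theoretical Framework

### 3.1 Preliminaries and Notation

Fix a prompt, a finite set of responses and a reward $R$. For independent $o_1,\dots,o_G\sim\pi$, let $\bar R$ be the mean reward and set
$$\hat A_i=\frac{R(o_i)-\bar R}{S},\qquad S^2=\frac1G\sum_{j=1}^G\big(R(o_j)-\bar R\big)^2,\tag{1}$$
with $0/0=0$. Write $a_\pi(r)=\mathbb E[\hat A_1\mid R(o_1)=r]$ and $n=G-1$.

### 3.2 Joint and Decomposed GRPO

Maximizing the expected unclipped GRPO surrogate minus $\eta^{-1}D_{\rm KL}(\cdot\|\pi)$ gives a new policy proportional to $\pi e^{\eta a_\pi(R)}$. We study the limit $\eta\to0$, in which time is the sum of the step sizes.

**Definition 1 (GRPO Flows).** The *joint flow* is
$$\partial_t\log\pi_t(o)=a_{\pi_t}(R(o)),\qquad\pi_0=\pi_{\rm ref}.\tag{2}$$
For $R=\sum_kR_k$, the *decomposed flow* replaces the right side by the sum of the expected advantages computed from each $R_k$ separately.

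The right sides are bounded, polynomial in $\pi_t$ and of mean zero, so both flows exist for all time.

### 3.3 Reward Component Alignment

**Definition 2 (Alignment; Adams et al., 2026).** For $R=\sum_kR_k$,
$$\alpha(\pi)=\frac{\sum_{k<k'}\operatorname{Cov}_\pi(R_k,R_{k'})}{\operatorname{Var}_\pi R}=\frac12-\frac{\sum_k\operatorname{Var}_\pi R_k}{2\operatorname{Var}_\pi R}.\tag{3}$$

Adams et al. give the range of $\alpha$ as $[-1,1]$. By (3) it is always below $1/2$, and we will see that it has no constant lower bound.

## 4 Main Results

Appendix A contains the complete proofs.

### 4.1 Assumptions

**Assumption 1 (Independent Checks).** $R=R_1+\dots+R_K$, and under $\pi_{\rm ref}$ the $R_k$ are independent Bernoulli$(p_0)$ variables.

An example is a tool-augmented MDP of depth one with $K$ successive tool calls, each with its own verifier.

Fix $0<p_0<p<1$. Let $T$ be the time at which the joint flow has mean reward $pK$. By symmetry, each check then passes with probability $p$. Put
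$$\lambda=\log\frac{p(1-p_0)}{p_0(1-p)},\qquad I(p)=p\log\frac p{p_0}+(1-p)\log\frac{1-p}{1-p_0}.$$
Under Assumption 1, the constants in $\Theta$ and $\asymp$ depend only on $p_0$ and $p$. The bounds in the theorems hold for all $K\ge K_0(p_0,p)$ and all $G\ge2$.

In the decomposed flow, $\log(\pi_t/\pi_{\rm ref})$ is a sum of functions of single components. The checks therefore stay independent, and their common pass rate increases to $1$. At mean reward $pK$, this flow has $\alpha=0$ and passes all checks with probability $p^K$.

### 4.2 Convergence Time

**Theorem 1 (Tight Convergence Time).**

(a) *Let $\pi_{\rm ref}$ and $R\in[0,1]$ be arbitrary. Let $m>\mathbb E_{\pi_{\rm ref}}R$ and $\varepsilon>0$ satisfy $\pi_{\rm ref}(R\ge m+\varepsilon)>0$, and set*
$$\mathcal I=\min_{\pi:\ \mathbb E_\pi R\ge m}D_{\rm KL}(\pi\|\pi_{\rm ref}),\qquad B=\log\frac1{\pi_{\rm ref}(R\ge m+\varepsilon)}+\frac8{\varepsilon^2}.$$
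*The time $T_m$ at which the joint flow reaches mean reward $m$ satisfies*
$$\frac{\mathcal I}{\sqrt{G-1}}\le T_m\le\frac B{\sqrt{G-1}}+4\sqrt{B/\varepsilon}.$$

(b) *Under Assumption 1, $T=\Theta(\sqrt K+K/\sqrt G)$. If $G/K\to0$, then $T\sim KI(p)/\sqrt{G-1}$.*

*Proof Sketch.* **Step 1 (Saturation).** Let $\mu$ and $s$ be the mean and standard deviation (with divisor $n$) of the other $n$ rewards in the group, and let $w=\sqrt G\,s$. A response with reward $x$ has advantage
$$A(x)=\frac{\sqrt n\,(x-\mu)}{\sqrt{w^2+(x-\mu)^2}}.\tag{4}$$
So no log-probability grows faster than $\sqrt n$.

**Step 2 (Two Kinds of Progress).** When groups are spread out, the mean rises quickly. When they are concentrated, high rewards receive large advantages. Both kinds of progress have bounded totals. ∎

**Remark 1 (Interpretation).** The time is within a constant factor of its large-group value exactly when $G=\Omega(K)$. The flow has no sampling noise, so averaging more groups per step cannot relax the rule $G\propto K$ at a given step size.

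### 4.3 Anti-Alignment

**Theorem 2 (Anti-Alignment Law).** *Under Assumption 1,*
$$\alpha(\pi_T)=-\Theta(K/G),\qquad\operatorname{Var}_{\pi_T}R=\Theta(\min\{K,G\}).$$

(i) *If $G\to\infty$ and $G/K\to0$, then*
$$\operatorname{Var}_{\pi_T}R\sim\frac G{\lambda^2},\qquad\alpha(\pi_T)\sim-\frac{p(1-p)\lambda^2}{2}\cdot\frac KG.$$

(ii) *If $K\to\infty$ and $G/K\to\infty$, then*
$$\alpha(\pi_T)\sim-\frac{3p(1-p)}2\cdot\frac KG\int_{p_0}^p\frac{p-y}{y^2(1-y)^2}\,dy.$$

*Proof Sketch.* **Step 1 (Profile).** When $K$ and $G$ are large, a continuity argument shows that the reward stays approximately normal. Its inverse variance is the curvature of the base log-density plus the accumulated curvature of (4). The latter is of order $1/G$.

**Step 2 (Rigidity).** When $G\ll K$, the rescaled standard deviation solves a pair of nonlinear integral equations in the limit. Their only solution bounded away from $0$ and $\infty$ is the constant $1/\lambda$.

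**Step 3 (Small Groups).** For bounded $G$, the times at which the policy passes successive reward levels grow at least linearly. This forces bounded variance. ∎

**Remark 2 (What the Policy Learns).** For $G\ll K$, almost all responses pass nearly the same number of checks, so success on some checks predicts failure on others. The task itself has no such trade-off, since all $K$ checks can be passed together. Increasing alignment is thus not a general property of GRPO, and the condition $\alpha\ge\alpha_0$, for any fixed $\alpha_0<0$, already requires $G=\Omega(K)$.

### 4.4 The Decomposition Gap

We compare the two flows at equal mean reward through $\Gamma=\log\big(p^K/\pi_T(R=K)\big)$.

**Theorem 3 (Tight Decomposition Gap).** *Under Assumption 1,*
$$\Gamma=\Theta\Big(\frac{K^2}{K+G}\Big).$$
*If $G/K\to0$, then $\Gamma\sim K(1-p)\lambda$. No policy with mean reward $pK$ whose density against $\pi_{\rm ref}$ is a nondecreasing function of $R$ has a gap above $K(1-p)\lambda$.*

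*Proof Sketch.* **Step 1 (Small $G$).** Perfect responses gain at most $\sqrt n\,T$ in log-probability, and Theorem 1 determines $T$.

**Step 2 (Large $G$).** A curvature of order $1/G$ is integrated twice over a reward range of order $K$. ∎

**Remark 3 (Two Thresholds).** When $K\ll G\ll K^2$, the alignment tends to zero, yet the ratio of all-pass probabilities diverges. The decomposition bound of Adams et al. concerns surrogate objective values. Theorem 3 shows that it cannot be strengthened to a constant-factor comparison of all-pass rates unless $G=\Omega(K^2)$, even for initially independent components. It is the joint method that loses.

## 5 A Worked Example

The case $G=2$ can be checked by hand. Here $a_\pi(r)=\pi(R<r)-\pi(R>r)$, so the odds of every event $\{R\ge r\}$ are multiplied by $e^t$. Take $K=10$, $p_0=1/2$ and $e^t=50$, and stop the decomposed flow at the same mean reward.

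| Flow | Pass rate | $\operatorname{Var}R$ | $\alpha$ | All checks pass |
|---|---|---|---|---|
| Joint | 0.80 | 1.31 | −0.11 | 4.7% |
| Decomposed | 0.80 | 1.60 | 0 | 10.8% |

## 6 Discussion

**Practical Guidelines.** The effect comes from the nonlinearity of (4). Any advantage that is affine in the response's own reward tilts the policy exponentially and keeps independent checks independent. This holds if the standard deviation is dropped, or if it is computed from the other responses only, with a stabilizer. When the goal is to pass every check, these changes or per-component normalization avoid the need for groups of order $K^2$.

**Limitations.** We analyze the expected flow over unrestricted policies. Sampling noise, clipping, a penalty toward a fixed reference and Euclidean updates of a neural policy are not covered. The theorems concern large $K$ and do not predict the sign of $\alpha$ at $K=2$. We do not identify the leading constant of $\alpha$ for bounded $G$ or for $G\asymp K$.

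## 7 Conclusion

Joint normalization in finite groups turns independent reward components into conflicting ones. Groups of order $K$ are necessary and sufficient for full speed and bounded alignment. Groups of order $K^2$ are necessary and sufficient to match the all-pass rate of decomposed GRPO within a constant factor.

## Appendix A: Complete Proofs

### A.1 Basic Identities

Let $q_t$, $m_t$ and $\sigma_t^2$ be the law, mean and variance of $R$ under the joint flow. If $R(o_1)=x$, then
$$x-\bar R=\frac nG(x-\mu),\qquad S^2=\frac nGs^2+\frac n{G^2}(x-\mu)^2.$$
This proves (4). The function $A$ is nondecreasing and $|A|\le\sqrt n$. By (2),
$$\pi_t=\pi_{\rm ref}\,e^{\ell_t(R)},\qquad\ell_t(x)=\int_0^t\mathbb E_uA(x)\,du,$$
where $\mathbb E_u$ averages over a group drawn at time $u$. Since $\sum_iR(o_i)\hat A_i=GS$, we also have
$$m_t'=\mathbb E_tS,\qquad\mathbb E_tS^2=\frac nG\sigma_t^2,\qquad S\ge\sqrt{n/G}\;s.\tag{5}$$

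### A.2 The Reward Profile for Large Groups

Suppose Assumption 1 holds, and let $N=\min\{K,G\}$. Define a scale $h$ by
$$\frac1{h(x)}=\frac1{\sqrt K}+\frac{(x-m_0)_+}{K\sqrt G},\qquad h_t=h(m_t),\qquad W(x)=\sqrt G\,h(x).$$
Then $h$ is nonincreasing, $W$ is $1$-Lipschitz, $\sqrt N/2\le h\le\sqrt K$ on $[0,K]$, and $h_T\asymp\sqrt N$.

Put $L(x)=\log\frac{(x+1)(1-p_0)}{(K-x)p_0}$, so that $q_0(r+1)/q_0(r)=e^{-L(r)}$. We have $0<L(m_0)=O(1/K)$ and $L'\ge1/K$. On $[m_0,m_T]$ we have $L'\le C_0/K$, where $C_0=1/p_0+1/(1-p)$.

Let $\mathcal G$ be the event that a group drawn at time $u$ has $|\mu-m_u|\le\sigma_u$ and $\sigma_u/2\le s\le2\sigma_u$. Define
$$b_t(x)=\int_0^t\mathbb E_u[A(x+1)-A(x);\mathcal G]\,du,$$
and define $e_t\ge0$ in the same way with $\mathcal G^c$. Then
$$D_t(r):=\log\frac{q_t(r+1)}{q_t(r)}=b_t(r)+e_t(r)-L(r),\tag{6}$$
and $D_t(r)$ is nondecreasing in $t$.

Let $U$ be an independent uniform variable on $[0,1]$, and write $z=x+U-\mu$ and $\rho=\sqrt{w^2+z^2}$. With $\kappa_t=-b_t'$, differentiating (4) gives
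$$b_t(x)=\int_0^t\mathbb E_u\Big[\frac{\sqrt n\,w^2}{\rho^3};\mathcal G\Big]du,\qquad\kappa_t(x)=\int_0^t\mathbb E_u\Big[\frac{3\sqrt n\,w^2z}{\rho^5};\mathcal G\Big]du.\tag{7}$$

**Lemma 1 (Profile).** *As $N\to\infty$, the following hold uniformly in $t\le T$.*

(a) *$\sigma_t\asymp h_t$, and $(R-m_t)/\sigma_t$ tends to a standard normal law. Also $m_t'\sim\sigma_t$, $\mathbb P_t(\mathcal G)\to1$, and $s/\sigma_t\to1$ in probability.*

(b) *$b_t(m_t)=L(m_t)+O(1/h_t)$, and $\sigma_t^{-2}\sim\chi_t:=L'(m_t)+\kappa_t(m_t)$.*

(c) *On $[0,K]$ we have $|\kappa_t|\le C/G$, $|\kappa_t'|\le C/(GN)$ and $e_t\le G^{-2}$.*

(d) *$q_T(r)\le C\sigma_T^{-1}e^{-c|r-m_T|/\sigma_T}$ for all $r$.*

*Proof.* Set $c_1=1/(28C_0)$. A constant $C_1\ge1$, depending only on $c_1$, is fixed in Step 4. Let $M$ be twice the 40th moment of a standard normal variable. Call a time $u$ *regular* if
$$c_1h_u\le\sigma_u\le C_1h_u,\qquad\mathbb E_u|R-m_u|^{40}\le M\sigma_u^{40},\qquad\sigma_u\max_rq_u(r)\le1.\tag{8}$$
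Time $0$ is regular for large $K$, by the local limit theorem and moment convergence for the binomial law.

Suppose every $u\le t$ is regular, where $t\le T$. We show that (8) holds strictly at $t$ once $N$ exceeds a threshold independent of $t$. By continuity, all times in $[0,T]$ are then regular. Unnumbered constants may depend on $c_1$ and $C_1$.

**Step 1: Typical and Atypical Groups.** Apply the Marcinkiewicz–Zygmund inequality with exponent 20 to the standardized rewards and to their squares. It gives $\mathbb P_u(\mathcal G^c)=O(G^{-10})$ and $s/\sigma_u\to1$ in probability. By (5), $m_u'\sim\sigma_u$, so $m_u'\ge\sigma_u/2$. Hence on $\mathcal G$,
$$\tfrac12\sqrt G\,\sigma_u\le w\le4\sqrt G\,m_u',\qquad|z-(x-m_u)|\le2\sigma_u\le\frac{4w}{\sqrt G},\qquad|x-m_u|\le2\rho.\tag{9}$$

For any group, with $\hat w=1+w$,
$$A(x+1)-A(x)\le\frac{C\sqrt G\,\hat w^2}{(\hat w+|x-\mu|)^3}.$$
This follows from the derivative of (4) when $w+|x-\mu|\ge2$, and from $|A|\le\sqrt n$ otherwise.

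Let $Y=(1+\sigma_u/\hat w)(1+|\mu-m_u|/\sigma_u)$. Then $\sigma_u+|x-m_u|\le Y(\hat w+|x-\mu|)$, so
$$A(x+1)-A(x)\le\frac{CG^{3/2}Z\,\sigma_u}{(\sigma_u+|x-m_u|)^2},\qquad Z=\Big(\frac{\hat w}{\sqrt G\,\sigma_u}\Big)^2Y^3.$$
If $\hat w\le y$, all $n$ rewards lie within $2(y-1)$ of the first of them. By (8), this has probability at most $(4y/\sigma_u)^{19}$ when $n\ge20$. Thus $\sigma_u/\hat w$ has a bounded 18th moment. By (8), so do $s/\sigma_u$ and $|\mu-m_u|/\sigma_u$. Hölder's inequality gives $\mathbb E_uZ^2\le C$, and Cauchy–Schwarz gives $\mathbb E_u[Z;\mathcal G^c]\le CG^{-5}$.

Now integrate over $u$, using $\sigma_u\,du\le2\,dm_u$ and $\sigma_u+|x-m_u|\ge c(h(x)+|x-m_u|)$. We obtain
$$e_t(x)\le CG^{-7/2}/h(x)\le G^{-2}/h(x).\tag{10}$$

**Step 2: Derivative Bounds.** By (9) and the Lipschitz property of $W$, we have $\rho\ge c(W(x)+|x-m_u|)$ on $\mathcal G$. So for $k=3,4$,
$$J_k:=\int_0^t\mathbb E_u[\sqrt G\,w\rho^{-k};\mathcal G]\,du\le CG\int_0^K\frac{dy}{(W(x)+|x-y|)^k}\le\frac{CG\min\{W(x),K\}}{W(x)^k}.$$
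Formula (7) gives $|\kappa_t|\le3\min\{J_3,(K+1)J_4\}$ and $|\kappa_t'|\le12J_4$ on $[0,K]$. With $h=h(x)$, it follows that
$$|\kappa_t(x)|\le C\min\Big\{\frac1{h^2},\frac{K^2}{Gh^4}\Big\},\qquad|\kappa_t'(x)|\le C\min\Big\{\frac1{\sqrt G\,h^3},\frac K{Gh^4}\Big\}.\tag{11}$$
Since $h\ge\sqrt N/2$, (10) and (11) prove (c).

**Step 3: Slope at the Mean.** Let $F_t=b_t-L$. For every fixed $H$, (10) and (11) show that, on the window $|x-m_t|\le Hh_t$,
$$F_t(x)=F_t(m_t)-\chi_t(x-m_t)+o(1/h_t),\qquad e_t(x)=o(1/h_t),\tag{12}$$
and $\chi_t=O(h_t^{-2})$.

By Chebyshev's inequality, some $r$ within $2\sigma_t$ of $m_t$ has $q_t(r)\ge c/\sigma_t$. By (8), $q_t(r\pm\lceil\sigma_t\rceil)\le1/\sigma_t$. Summing (6) in both directions from $r$ gives $|F_t(m_t)|\le C/h_t$. This is the first claim of (b).

Put $\Delta=\sqrt G/h_t=\sqrt{G/K}+(m_t-m_0)/K$. Since $1/h_t=o(\Delta)$, the bounds on $L$ give
$$b_t(m_t)\le2C_0\Delta,\qquad\text{and}\qquad b_t(m_t)\ge\Delta/3\quad\text{if }m_t-m_0\ge\sqrt{KG}.\tag{13}$$

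**Step 4: Curvature at the Mean.** Take $x=m_t$. Regard the first integral in (7) as the total mass of a measure $\nu$ on times, groups and values of $U$. Then $\kappa_t(m_t)=\int3z\rho^{-2}\,d\nu$.

For the upper bound, $3z\rho^{-2}\le3/(2w)\le3/(c_1\sqrt G\,h_t)$. By (13),
$$\chi_t\le\frac{C_0}K+\frac{6C_0}{c_1h_t^2}\le\frac1{4c_1^2h_t^2}.$$

For the lower bound, we first control the negative part of the integral for $\kappa_t(x)$, at any $x\ge m_t$. On $\mathcal G$, the inequality $z<0$ forces $x-m_u\le\sigma_u\le C_1h_u$. By the Lipschitz property, it therefore forces $x-m_u\le2C_1h_t$. Such times $u$ have total length $O(1)$, and there $|z|\le\sigma_u$. Therefore
$$\text{the negative part is }O\big(1/(Gh_t^2)\big),\text{ and it vanishes for }x>m_t+2C_1h_t.\tag{14}$$

If $m_t-m_0<\sqrt{KG}$, then $L'(m_t)\ge1/K\ge1/(4h_t^2)$, so $\chi_t\ge1/(5h_t^2)$.

Otherwise write $W=W(m_t)$ and $\eta=c_1^2/48$. The times with $m_t-m_u\le\eta W$ have total length at most $2\eta\sqrt G/c_1$, and the integrand defining $\nu$ is at most $2/(c_1h_t)$. So these times carry mass at most $\Delta/12$. By (9),
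$$\nu(\rho\ge192W)\le4G\int_0^\infty\frac{dy}{\max\{192W,y/2\}^2}=\frac\Delta{12}.$$
By (13), mass at least $\Delta/6$ remains. On it, $\rho\le192W$ and, by (9), $z\ge\eta W/2$. Its contribution to $\kappa_t(m_t)$ is at least $\eta/(4\cdot192^2h_t^2)$.

In both cases, for large $N$, we get $\chi_t\ge c_2/h_t^2$ with $c_2=\eta/(5\cdot192^2)$. This constant does not involve $C_1$, so we may set $C_1=2/\sqrt{c_2}$. Then
$$2c_1h_t\le\chi_t^{-1/2}\le C_1h_t/2.\tag{15}$$

**Step 5: Tails.** Steps 3 and 4 apply at every $u\le t$. So there is a constant $H>2C_1$ such that, for all $u\le t$,
$$F_u(m_u+Hh_u)\le-2/h_u,\qquad F_u(m_u-Hh_u)\ge1/h_u.$$

To the right of $m_t+Hh_t$, the function $b_t$ is nonincreasing by (14). There $L$ grows at rate at least $1/K$, which exceeds the growth rate of the bound (10). Hence $D_t(r)\le-1/h_t$ for $r\ge m_t+Hh_t$.

Now let $r\le m_t-Hh_t$. If $r\ge m_0-Hh_0$, then $r=m_u-Hh_u$ for some $u\le t$, and
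$$D_t(r)\ge D_u(r)\ge1/h_u\ge1/h(r).$$
If $r<m_0-Hh_0$, then $D_t(r)\ge-L(r)\ge1/h_0=1/h(r)$.

For $G\ge2500$ and $r\le m_t$, we have $h(r)\le h_t+(m_t-r)/50$. Summing the slopes and using $q_t\le1/\sigma_t$ gives
$$q_t(r)\le Ch_t^{-1}\big(1+|r-m_t|/h_t\big)^{-50}\quad\text{for all }r.\tag{16}$$

**Step 6: Closing the Argument.** By (6) and (12), on every fixed window,
$$\log q_t(r)=\text{const}-\chi_t(r-x_t)^2/2+o(1),\qquad x_t=m_t+F_t(m_t)/\chi_t=m_t+O(h_t).$$
Together with (16), this shows that $\sqrt{\chi_t}\,(R-x_t)$ tends to a standard normal law, both in the local sense and in its first 40 moments. Hence $\sigma_t^2\chi_t\to1$, the standardized 40th moment tends to $M/2$, and $\sigma_t\max q_t\to(2\pi)^{-1/2}$. With (15), all inequalities in (8) are strict. This proves (a)–(c), and (9) and (14) hold throughout $[0,T]$.

For (d), note that $1/h(r)\ge1/(2h_T)$ on $[(m_0+m_T)/2,m_T]$, an interval of length at least $cK$. Below this interval $D_T>0$, and the whole reward range has length $K$. Summing the slopes from Step 5 gives (d). ∎

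### A.3 A Rigidity Lemma

Let $g(\zeta,w)=w(w^2+\zeta^2)^{-3/2}$, and let $g_\zeta$ be its derivative in the first argument.

**Lemma 2 (Rigidity).** *Let $\omega$ be continuous on $[0,\infty)$ and bounded between two positive constants. Suppose that for all $y\ge0$,*
$$\int_0^\infty g(\zeta,\omega(y+\zeta))\,d\zeta=\lambda,\qquad-\int_0^\infty g_\zeta(\zeta,\omega(y+\zeta))\,d\zeta=\omega(y)^{-2}.\tag{17}$$
*Then $\omega\equiv1/\lambda$.*

*Proof.* Replacing $\omega(y)$ by $\omega(ay)/a$ and $\lambda$ by $a\lambda$ preserves (17). So assume $\inf\omega=1$, and let $\Omega=\sup\omega$.

**Step 1: $\Omega\le3$.** With $\rho^2=w^2+\zeta^2$ and $w\ge1$, we have $-g_\zeta=3\zeta\rho^{-2}g\le\frac32g$. So (17) gives $\lambda\ge2/3$. Also $g\le\rho^{-2}\le\min\{1,\zeta^{-2}\}$, and $v/2-3\zeta v^2\le1/(48\zeta)$ for all $v$. Hence
$$\frac\lambda2-\omega(y)^{-2}=\int_0^\infty g\Big(\frac12-\frac{3\zeta}{\rho^2}\Big)d\zeta\le\int_0^\infty\min\Big\{\frac12,\frac1{48\zeta},\frac1{2\zeta^2}\Big\}d\zeta=\frac{2+\log576}{48}<\frac29.$$
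Thus $\omega(y)^{-2}\ge1/9$.

**Step 2: A Nearly Monotone Kernel.** Let $P=g+\frac43g_\zeta$. For $w\in[1,3]$ and $v=\zeta/w$,
$$\partial_wP=\frac{f}{w^3(1+v^2)^{7/2}},\qquad f=(v^2-2)(1+v^2)+\frac4w\,v(4-v^2).$$
There are three ranges of $v$.

- For $v\ge2$, we have $f\ge(v^2-2v-\frac52)^2+6v-\frac{33}4>0$.
- For $\sqrt2\le v\le2$, both terms of $f$ are nonnegative.
- For $v\le\sqrt2$, we have $-f\le(2-v^2)(1+v^2-\frac83v)$. The last factor is negative on $[\frac12,\sqrt2]$ and at most $1-\frac{13}6v$ on $[0,\frac12]$.

So the negative part of $f$ is at most $2(1-\frac{13}6v)_+$, whose integral is $6/13$. It follows that
$$\int_1^\Omega\!\!\int_0^\infty(\partial_wP)_-\,d\zeta\,dw\le\frac6{13}\Big(1-\frac1\Omega\Big)=:E.$$

**Step 3: Contraction.** For constant $w$, $\int_0^\infty P(\zeta,w)\,d\zeta=w^{-1}-\frac43w^{-2}$. By (17), $\int_0^\infty P(\zeta,\omega(y+\zeta))\,d\zeta=\lambda-\frac43\omega(y)^{-2}$. Comparing $\omega$ with the constants $1$ and $\Omega$ gives
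$$1-\tfrac43-E\le\lambda-\tfrac43\omega(y)^{-2}\le\Omega^{-1}-\tfrac43\Omega^{-2}+E.$$
Let $\omega(y)\to1$ in the first inequality and $\omega(y)\to\Omega$ in the second. We obtain $1-E\le\lambda\le\Omega^{-1}+E$. Hence $1-\Omega^{-1}\le\frac{12}{13}(1-\Omega^{-1})$, so $\Omega=1$ and $\lambda=1$. ∎

### A.4 Proof of Theorem 1

**Step 1: Lower Bound.** We have $D_{\rm KL}(\pi_t\|\pi_{\rm ref})=\mathbb E_t\ell_t(R)\le\sqrt n\,t$. Hence $T_m\ge\mathcal I/\sqrt n$.

**Step 2: Upper Bound.** Let $r=m+\varepsilon$, and take any finite $t\le T_m$. Since $\ell_t$ is nondecreasing, $e^{\ell_t(r)}\pi_{\rm ref}(R\ge r)\le1$. That is, $\ell_t(r)\le B-8/\varepsilon^2$.

Let $\mathcal E=\{\mu\le m+\varepsilon/2\}$. Since $S\le1/2$, (5) gives $\sigma_u^2\le m_u'$. Chebyshev's inequality and $|A|\le\sqrt n$ then give
$$\int_0^t\mathbb P_u(\mathcal E^c)\,du\le\frac4{n\varepsilon^2},\qquad\int_0^t\mathbb E_u[A(r);\mathcal E]\,du\le B-\frac4{\varepsilon^2}.$$
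On $\mathcal E$, (4) and (5) give
$$A(r)\ge\frac1{n^{-1/2}+\xi},\qquad\xi:=\frac w{\sqrt n\,(r-\mu)}\le\frac{4S}\varepsilon.$$
Fix $\gamma>0$. Considering $\xi\le\gamma$ and $\xi>\gamma$ separately shows that $1\le(n^{-1/2}+\gamma)A(r)+\xi/\gamma$ on $\mathcal E$. Integrate this and use $\int_0^t\mathbb E_uS\,du\le1$:
$$t\le\frac4{n\varepsilon^2}+(n^{-1/2}+\gamma)\Big(B-\frac4{\varepsilon^2}\Big)+\frac4{\gamma\varepsilon}\le\frac B{\sqrt n}+\gamma B+\frac4{\gamma\varepsilon}.$$
Optimizing $\gamma$ proves (a).

**Step 3: Independent Checks.** The flow is unchanged when $R$ is replaced by $R/K$. The Gibbs variational principle gives $\mathcal I=KI(p)$. For fixed $\varepsilon<1-p$, Stirling's formula gives $B\le KI(p+\varepsilon)+O_\varepsilon(\log K)$. By (a),
$$KI(p)\le\sqrt n\,T\le KI(p+\varepsilon)+C_\varepsilon\sqrt{GK}.\tag{18}$$
This gives the upper bound in (b), the lower bound when $G\le K$, and the asymptotic formula when $G/K\to0$. When $G>K$, Lemma 1(a) gives $m_t'\le C\sqrt K$, so $T\ge c\sqrt K$. ∎

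### A.5 Proof of Theorem 2

Put $\delta=(p-p_0)/4$. Steps 1–4 treat $N\ge N_0$, for a large constant $N_0$. Step 5 treats $G<N_0$. An omitted time index means $T$.

**Step 1: Alignment in Terms of Curvature.** For $0\le r<K$, define
$$\theta(r)=\frac{(r+1)q(r+1)}{(K-r)q(r)}=\frac{p_0}{1-p_0}e^{b(r)+e(r)},\qquad Q(r)=\frac{(K-r)q(r)}{K-m}.$$
Then $Q$ is a probability law. Direct summation gives $\mathbb E_Q\theta=p/(1-p)$ and
$$\mathbb E_Q[\theta(R)(K-1-R)]=m-\frac{\sigma^2}{K-m},\qquad\mathbb E_Q[K-1-R]=K-m-1+\frac{\sigma^2}{K-m}.$$
So $K(1-p)^2\operatorname{Cov}_Q(\theta(R),R)=\sigma^2-Kp(1-p)$. By (3),
$$\alpha=\frac{K(1-p)^2}{2\sigma^2}\operatorname{Cov}_Q(\theta(R),R).$$

Let $X=(R-m)/\sigma$ and $\theta_*=\frac{p_0}{1-p_0}e^{b(m)}$. Recall that $\sigma\asymp\sqrt N$. By Lemma 1(c), for bounded $X$,
$$\frac G\sigma\Big(\frac{\theta(R)}{\theta_*}-1\Big)=-G\kappa(m)X+o(1).\tag{19}$$
For all $X$, the left side is at most $C(1+|X|)e^{C|X|\sigma/G}$ in absolute value, and $\sigma/G\to0$. The ratio $Q/q$ is bounded and tends to $1$ for bounded $X$. Lemma 1(a) and (d) therefore allow us to integrate (19) under $Q$ against $1$ and against $X$. This gives
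$$\theta_*=\frac p{1-p}\big(1+O(\sigma/G)\big),\qquad\alpha=-\frac{Kp(1-p)}{2G}\big(G\kappa(m)+o(1)\big).\tag{20}$$

**Step 2: The Curvature Is of Order $1/G$.** The upper bound is Lemma 1(c). For the lower bound, consider the times with $\delta N\le m-m_u\le2\delta N$. They satisfy $\sigma_u\asymp\sqrt N$, so their total length is of order $\sqrt N$.

At these times, on $\mathcal G$ and at $x=m$, we have $z\asymp N$ and $\rho\asymp w\asymp\sqrt{GN}$. The integrand for $\kappa$ in (7) is then of order $1/(G\sqrt N)$. By (14), the negative part of the integral is $O(1/(GN))$. Hence $\kappa(m)\asymp1/G$, and (20) gives $\alpha=-\Theta(K/G)$.

If $G\ge\varepsilon_0K$ for a constant $\varepsilon_0>0$, then $N\asymp K$, and the same estimates apply at every $x\in[m,K]$. We record this for Theorem 3:
$$\kappa(x)\asymp1/G\quad\text{on }[m,K]\quad\text{when }G\ge\varepsilon_0K.\tag{21}$$

**Step 3: The Constant for $1\ll G\ll K$.** For $0\le y\le2\delta K/G$, let $\omega(y)=\sigma_u/\sqrt G$, where $u$ is the time with $m_u=m-Gy$. Extend $\omega$ continuously by a constant. By Lemma 1(a), it lies between two positive constants.

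Evaluate (7) at the time when the mean is $m-Gy$, with $x$ equal to that mean. Substitute $m_u=m-G(y+\zeta)$. For bounded $y$ and $\zeta$, Lemma 1(a) gives
$$du=(1+o(1))\frac{\sqrt G\,d\zeta}{\omega(y+\zeta)}.$$
It also gives $w/G-\omega(y+\zeta)\to0$ and $z/G-\zeta\to0$ in probability. The rescaled integrands are bounded on $\mathcal G$. By (9), all times with $\zeta\ge H\ge1$ together contribute $O(1/H)$ to $b$ and to $G\kappa$.

Since $G/K\to0$, we have $L(m-Gy)\to\lambda$ and $GL'(m-Gy)\to0$. So Lemma 1(b) shows that both equations in (17) hold up to $o(1)$, locally uniformly in $y$.

The left side of the second equation equals $-\int_y^\infty g_\zeta(y'-y,\omega(y'))\,dy'$. It is uniformly Lipschitz in $y$, because $g_\zeta(0,w)=0$ and $|g_{\zeta\zeta}|\le C(1+\zeta)^{-5}$ on the range of $\omega$. By the Arzelà–Ascoli theorem, every subsequence of the functions $\omega$ has a further subsequence that converges locally uniformly. Each limit satisfies (17) exactly, so it equals $1/\lambda$ by Lemma 2. Hence $\sigma^2\sim G/\lambda^2$, and (3) gives (i).

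**Step 4: The Constant for $G\gg K$.** Put $y=m_u/K$. Lemma 1(b) and (c) give $\sigma_u^2\sim Ky(1-y)$ uniformly. On $\mathcal G$, at $x=m$, we have $z=K(p-y)+O(\sqrt K)$ and $z/w\to0$. Also $du\sim K\,dy/\sigma_u$. Bounded convergence in (7) yields
$$G\kappa(m)\to3\int_{p_0}^p\frac{p-y}{y^2(1-y)^2}\,dy.$$
With (20), this proves (ii).

**Step 5: Bounded Groups.** Fix $G<N_0$. Constants may now depend on $G$. By (3), it suffices to prove $\sigma_T^2\asymp1$ for large $K$.

*Growth of the tails.* Let $\Phi_t(r)=\pi_t(R\ge r)$ for $1\le r\le K$. We claim that
$$G^{-3/2}\le\partial_t\log\frac{\Phi_t(r)}{1-\Phi_t(r)}\le2\sqrt G.\tag{22}$$
The upper bound follows from $|A|\le\sqrt n$.

For the lower bound, $\partial_t\Phi_t(r)=\frac1G\mathbb E_t\sum_{i:R(o_i)\ge r}\hat A_i$. Sort the advantages of a nonconstant group in decreasing order. Their partial sums are concave in the index, vanish at both ends, and have maximum $\frac12\sum_i|\hat A_i|\ge\sqrt G/2$. So every interior partial sum is at least $1/(2\sqrt G)$. The threshold $r$ splits the group with probability at least $2\Phi_t(r)(1-\Phi_t(r))$. This proves (22).

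*Passage times.* Let $r_0=\lceil(p_0+\delta)K\rceil$, so that $L\ge\delta$ from $r_0$ on. Fix a small $\eta\le\delta$. For large $K$ we have $\Phi_0(r_0)<\eta$. For $r_0\le r\le K$, let $\tau(r)$ be the time at which $\Phi_t(r)=\eta$. It is nondecreasing in $r$. We claim that for integers $j\ge1$ and $x\ge r+j$,
$$\ell_{\tau(r)}(x+1)-\ell_{\tau(r)}(x)\le C(\eta+1/j),\tag{23}$$
where $C$ depends only on $G$.

Groups in which one of the $n$ other rewards is at least $r$ contribute at most $2n^{3/2}\int_0^{\tau(r)}\Phi_u(r)\,du$. By (22), this is at most $C\eta$.

In the remaining groups, let $R_-$ and $R_+$ be the smallest and largest of those $n$ rewards, so $R_+<r$. Then $w\le\sqrt G\,(R_+-R_-)$ and $x-\mu\ge(x-R_-)/n$. Hence, summing over integers $y$,
$$A(x+1)-A(x)\le\frac{\sqrt n\,w}{(x-\mu)^2}\le C\sum_{1\le y<r}\frac{\mathbf 1\{R_-<y\le R_+\}}{(x-y)^2}.$$
The indicator has expectation at most $n^2\Phi_u(y)(1-\Phi_u(y))$. By (22), its integral over all time is at most $n^2G^{3/2}$. Summing over $y$ proves (23).

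Choose $\eta$ and $j$ so that the right side of (23) is at most $\delta/2$. Then $q_{\tau(r)}(x+1)\le e^{-\delta/2}q_{\tau(r)}(x)$ for $x\ge r+j$. So there is a constant $j_0$ with $\Phi_{\tau(r)}(r+j_0)\le\eta/2$ whenever $r+j_0\le K$. The upper bound in (22) then gives
$$\tau(r+j_0)\ge\tau(r)+c.\tag{24}$$

*The variance.* Let $r_*=\max\{r:\tau(r)\le T\}$. Since $m_T=(p_0+4\delta)K$, we have $\Phi_T(\lceil(p_0+2\delta)K\rceil)\ge2\delta>\eta$. So $r_*$ exists and $r_*-r_0\ge\delta K-1$.

By (24) and the lower bound in (22), $\Phi_T(r_*+i)\le Ce^{-ci}$. Likewise $1-\Phi_T(r_*-i)\le Ce^{-ci}$ as long as $r_*-i\ge r_0$. By monotonicity, the second bound extends to all $i$ with a smaller $c$. Hence $\sigma_T^2\le C$.

Finally, let $r$ be an integer nearest to $m_T$. Then $q_T(r+1)\ge e^{-L(r)}q_T(r)\ge c\,q_T(r)$, so $q_T(r)\le1/(1+c)$. Thus $\sigma_T^2\ge(1-q_T(r))/4$ is bounded below. ∎

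### A.6 Proof of Theorem 3

**Step 1: Monotone Reweightings.** Suppose $\pi=\pi_{\rm ref}e^{\ell(R)}$ has mean reward $pK$ and $\ell$ is nondecreasing. Then
$$\ell(K)\ge\mathbb E_\pi\ell(R)=D_{\rm KL}(\pi\|\pi_{\rm ref})\ge KI(p).$$
The gap of $\pi$ is $K\log(p/p_0)-\ell(K)$. Since $\log(p/p_0)-I(p)=(1-p)\lambda$, it is at most $K(1-p)\lambda$. This applies in particular to $\pi_T$.

**Step 2: $G\le\varepsilon_0K$.** Since $\ell_T(K)\le\sqrt n\,T$, (18) gives
$$\Gamma\ge K(1-p)\lambda-K\big(I(p+\varepsilon)-I(p)\big)-C_\varepsilon\sqrt{GK}.$$
Hence $\Gamma\sim K(1-p)\lambda$ when $G/K\to0$. Choosing first $\varepsilon$ and then $\varepsilon_0$ small gives $\Gamma\asymp K$ for all $G\le\varepsilon_0K$.

**Step 3: $G\ge\varepsilon_0K$.** Let $\tilde q$ be the Binomial$(K,p)$ law, and let $\varphi=\log(q_T/\tilde q)$, so that $\Gamma=-\varphi(K)$. In the notation of A.5, (20) and Lemma 1(c) give
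$$\varphi(r+1)-\varphi(r)=\log\frac{(1-p)\theta(r)}p=b(r)-b(m)+O(\sqrt K/G).$$
Since $|\kappa|\le C/G$, it follows that $|\varphi(r)-\varphi(\lceil m\rceil)|\le C\big(K+(r-m)^2\big)/G$.

Both laws have mean $m$ and variance $O(K)$. Nonnegativity of KL divergence gives $\mathbb E_{q_T}\varphi\ge0\ge\mathbb E_{\tilde q}\varphi$. Together these imply $|\varphi(\lceil m\rceil)|\le CK/G$. By (21),
$$\Gamma=\sum_{r=\lceil m\rceil}^{K-1}\int_m^r\kappa(x)\,dx+O(K^{3/2}/G)\asymp\frac{K^2}G.$$
Steps 2 and 3 together give $\Gamma=\Theta(K^2/(K+G))$. ∎
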